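# The mean growth curve of a stochastic generalized logistic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this work is to determine the shape of the mean of a stochastic generalized logistic differential equation (SGLDE). For all parameters and every initial size, we find the exact number of zeros of every time derivative of the mean. In particular, the mean has at most one peak, and it overshoots its limit exactly when the initial size exceeds an explicit threshold. We also prove that the mean is a totally positive kernel in reversed time and initial size. Consequently, the mean at any $2k$ positive times determines an initial law with $k$ atoms. Finally, we prove a converse: the Richards law is the only growth law whose mean is totally positive at every noise level.

## 1. Introduction and contribution

The Richards equation [16] is fitted to growth data because of its shape. Its solutions are S-curves, and a parameter $m$ sets the height of the inflection point. Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez [3] consider this equation with multiplicative noise and a random initial value, and estimate its parameters from complete and incomplete records. In their model, the noise describes the differences between individuals.

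We ask whether the average of these noisy curves is still a growth curve. Can it oscillate or overshoot? How many inflection points does it have? What does it reveal about the initial value?

**Our contribution.** We prove three main results.

1. The zeros of all time derivatives of the mean are counted by one formula (Theorem 3.1). It gives the complete shape of the mean curve and the threshold for overshoot.
2. Every square matrix of mean values, indexed by distinct times and distinct initial sizes, is invertible, and its determinant has a known sign (Theorem 3.4).
3. Invertibility at all noise levels characterizes the Richards law among smooth growth laws with a finite intrinsic growth rate (Theorem 3.6).

**The deterministic curve.** With carrying capacity one, the solution of $X'=\alpha X(1-X^m)$, $X(0)=x$, is
$$X(t)=\big[1+(x^{-m}-1)e^{-\alpha mt}\big]^{-1/m}.$$
It tends monotonically to $1$. For small $x$ it has one inflection point, at height $(m+1)^{-1/m}$. Its higher derivatives are studied in [4, 17].

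**Literature review of the mean of SGLDEs.** The stationary law is classical; see [6]. Graham and Schenzle [8] and Brenig and Banai [5] obtained exact representations of the moments and their long-time behavior. These representations combine terms of both signs, so the shape cannot be read from them. Makino [15] records that solutions obtained by Hamada and by Morita for $m=1$ made the mean oscillate before settling. He reports finite-difference computations in which no oscillation appears. Theorem 3.1 rules out oscillation for all parameters.

Counting the zeros of all derivatives is the subject of the theory of bell-shaped functions [13], which covers hitting densities of diffusions [9]. Total positivity in a time variable goes back to Karlin's work on first passage [10]. We know of no earlier version of the three results above.

The paper is arranged in the following way. Section 2 sets up the model. Section 3 states the results, first for the whole mean curve and then for finitely many of its values. Section 4 evaluates the thresholds, and Section 5 discusses the findings. The proofs are in the appendices.

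## 2. The stochastic model and its mean

**Stochastic extension.** For $\alpha,m,\sigma>0$, consider the Itô equation of [3] with carrying capacity one:
$$dX(t)=\alpha X(t)\big[1-X(t)^m\big]dt+\sigma X(t)\,dB(t),\qquad X(0)=x>0. \tag{2.1}$$
Write $M(t,x)=\mathbb E_x[X(t)]$ and
$$p=\frac1m,\qquad b=\frac{2\alpha}{m\sigma^2},\qquad a=b-p.$$
Set $s=m^2\sigma^2t/2$, $z=bx^m$ and $Z_s=bX(t)^m$. Itô's formula gives
$$Z_s=\frac{ze^{\xi_s}}{1+zA_s},\qquad \xi_s=as+\sqrt2\,W_s,\qquad A_s=\int_0^se^{\xi_\tau}d\tau, \tag{2.2}$$
where $W$ is a standard Brownian motion. The generator of $Z$ is
$$L=(D+a-z)D,\qquad D=z\,\partial_z .$$

As $t\to\infty$, the mean tends to
$$M_\infty=\begin{cases}b^{-p}\,\Gamma(b)/\Gamma(a),&a>0,\\ 0,&a\le0.\end{cases} \tag{2.3}$$
This known fact is recalled in Lemma A.1. The limit is stated in [3] to be the carrying capacity, but it is strictly smaller.

**Aim.** We first describe $t\mapsto M(t,x)$ for a fixed $x$. We then let the initial value have a law $\nu$, and ask what finitely many values of $\int M(t,x)\,\nu(dx)$ determine.

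## 3. Mean curve and data

### 3.1. The continuous (complete) mean curve

Define polynomials $Q_n$ by $L^nz^p=z^pQ_n(z)$. Equivalently,
$$Q_0=1,\qquad Q_{n+1}=(D+b-z)(D+p)Q_n.$$
Related polynomials for the Bessel operator appear in [14]. Define the threshold
$$x_*=\begin{cases}\Big(1-\dfrac{(m+1)\sigma^2}{2\alpha}\Big)^{1/m},&a\ge2,\\[2mm] (z_a/b)^{1/m},&0<a<2,\\[1mm] 0,&a\le0.\end{cases} \tag{3.1}$$
Here $z_a$ is the unique positive zero of Tricomi's confluent hypergeometric function $U(-a/2,1,\cdot)$. Its existence and uniqueness are shown in Appendix B.

**Theorem 3.1.** *Let $n\ge1$. The polynomial $Q_n$ has $n$ simple positive zeros. For every $x>0$, the zeros of $t\mapsto\partial_t^nM(t,x)$ in $(0,\infty)$ are simple, and their number is*
$$\#\{z>bx^m:\ Q_n(z)=0\}-\mathbf 1_{\{x\le x_*\}}. \tag{3.2}$$

To describe the first two derivatives, let $x_-^m$ be the smaller root of
$$(m+1)w^2-\Big(m+2+\frac{m+1}{b}\Big)w+1=0 .$$

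**Corollary 3.2.** *The mean curve has one of three shapes.*

1. *If $x\le x_*$, it increases strictly to $M_\infty$.*
2. *If $x_*<x<1$, it increases to a single maximum and then decreases strictly to $M_\infty$.*
3. *If $x\ge1$, it decreases strictly to $M_\infty$.*

*For $x<1$, the rising part has one inflection point if $x<x_-$ and none otherwise. In case 2, the falling part has exactly one. If $a>0$, then $0<x_*<M_\infty<1$.*

Thus, for $x_*<x<M_\infty$, the mean starts below its limit, crosses it, and returns from above. The next result shows that, for very small initial sizes, $m$ no longer controls the relative height of the inflection point.

**Corollary 3.3.** *Let $a>0$. For $x<\min(x_*,x_-)$, let $t_x$ be the inflection time of the mean. Then $M(t_x,x)\to M_\infty/2$ as $x\to0$.*

The proofs are given in Appendix B.

*Remark 1.* Noise does not preserve the S-shape for general concave drifts. Take $F(y)=\alpha y(1-y)$ and $x<x_-$. The growth rate $\mathbb E F(X(t))$ increases on some interval $[0,t_1]$. Add to $F$ a smooth concave $h$ with $h(0)=h(1)=0$, $|h'|\le\varepsilon$ and $h''(x)=-1/\varepsilon$. This changes $\log X(t)$ by at most $\varepsilon t$. For small $\varepsilon$, the new growth rate therefore stays positive on $[0,t_1]$ and ends above its initial value. However, its derivative at $t=0$ is $-\sigma^2x^2/(2\varepsilon)+O(1)<0$. The new mean slows down first and speeds up later.

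### 3.2. Discrete (incomplete) observation of the mean

**Theorem 3.4.** *For $t_0>\dots>t_n>0$ and $0<x_0<\dots<x_n$,*
$$\det\big[M(t_i,x_j)\big]_{i,j=0}^n>0,\qquad \det\big[\partial_xM(t_i,x_j)\big]_{i,j=0}^n>0 .$$

In particular, the proportions of cohorts with known initial sizes can be recovered from the mean at as many times as there are cohorts, however the times are chosen. If the sizes are unknown, twice as many times are needed.

**Corollary 3.5.** *Fix $\alpha,m,\sigma$, and let the initial law $\nu$ consist of exactly $k$ atoms. The values of $\int M(t,x)\,\nu(dx)$ at $n$ distinct positive times determine $\nu$ among all probability laws on $(0,\infty)$ if and only if $n\ge2k$.*

Both statements are proved in Appendix A.

#### 3.2.1. Characterization of the Richards law

Let $r:(0,\infty)\to\mathbb R$ be smooth and bounded above. Assume that $r(0+)=\alpha\in(0,\infty)$, that $r>0$ on $(0,1)$, and that $r(1)=0$. Let $M_\sigma(t,x)$ be the mean of the solution of
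$$dX=X\,r(X)\,dt+\sigma X\,dB,\qquad X(0)=x.$$

**Theorem 3.6.** *The following are equivalent.*

1. *For every $\sigma>0$, every square matrix $[M_\sigma(t_i,x_j)]$ with distinct positive times and distinct positive sizes is invertible.*
2. *There is $m>0$ such that $r(x)=\alpha(1-x^m)$ for all $x>0$.*

The proof is in Appendix C.

## 4. Numerical illustration

Table 1 evaluates the formulas of Sections 2 and 3 for $\alpha=m=1$. No simulation is involved.

| $\sigma^2$ | $a$ | Inflection threshold $x_-$ | Overshoot threshold $x_*$ | Limit $M_\infty$ |
|---|---|---|---|---|
| 1/5 | 9 | 0.426 | 0.800 | 0.900 |
| 1/2 | 3 | 0.360 | 0.500 | 0.750 |
| 2/3 | 2 | 0.333 | 0.333 | 0.667 |
| 1 | 1 | 0.293 | 0.098 | 0.500 |

*Table 1. Thresholds for the stochastic logistic equation.*

In the last row, a population started at $x=0.2$ has an S-shaped mean that overshoots. With weak noise, the overshoot window is narrow. For $\alpha=1$, $m=2$ and $\sigma=0.05$, one of the cases simulated in [3], we get $x_*\approx0.9981$ and $M_\infty\approx0.9991$.

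## 5. Discussion-Conclusion

**Principal findings.** Multiplicative noise lowers the limit of the Richards mean and can add one peak. It cannot create oscillations or a second growth spurt.

**Strengths and weaknesses.** The results are exact and cover both persistence and extinction. Theorem 3.1 concerns a fixed initial size and does not cover mixtures. Corollary 3.5 assumes known parameters and exact means, and it gives no stability bound.

**Related work.** The moment recursion (A.1) and the change of relaxation rate at $a=2$ are known [5, 8]. We use the reflection argument of Karlin and McGregor [11] and Sturm's analysis of multiple zeros (see [2]). The interlacing step is modeled on the Hermite–Kakeya theorem. Corollary 3.5 follows from total positivity by the classical argument for Chebyshev systems [12]. Our key observation is that (A.1) converts total positivity in the order of the moment into total positivity in time.

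**Meaning of the study.** For individuals with a common initial size, a decline in the average size is compatible with (2.1). A decline followed by renewed growth is incompatible with it, whatever the parameters. This gives a model check that requires no parameter estimates.

**Unanswered questions and future research.** The proof of Theorem 3.6 lets $\sigma\to\infty$, and we do not know which growth laws are totally positive at one fixed noise level. We also do not know the shape of the bridge means used in the E-step of [3].

## Appendix A. Proof of total positivity

Put $v_q(s,z)=\mathbb E_z[Z_s^q]$ and $u=v_p$, so that $M(t,x)=b^{-p}u(s,z)$. Put also $Y=(1+zA_s)^{-1}\in(0,1]$.

**Lemma A.1.** *Let $q>0$, and let $a$ in (2.2) be any real number. Then $v_q$ is smooth on $[0,\infty)\times(0,\infty)$ and analytic in $z$. Moreover,*
$$\partial_sv_q=Lv_q=q(q+a)v_q-q\,v_{q+1}, \tag{A.1}$$
$$v_q\le\Big(z^{-1}e^{-(q+a)s}+\int_0^se^{-(q+a)\tau}d\tau\Big)^{-q}\le\max(z,q+a)^q, \tag{A.2}$$
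$$0<Dv_q\le q\,v_q,\qquad |D^jv_q|\le C_{j,q}\,Dv_q\quad(j\ge1). \tag{A.3}$$
*Finally, (2.3) holds.*

*Proof.* For $\operatorname{Re}z>0$ we have $|Z_s^q|\le|z|^qe^{q\xi_s}$. This gives analyticity and allows differentiation under the expectation. Since $DZ_s=Z_sY$ and $DY=-Y(1-Y)$, each $D^jZ_s^q$ with $j\geq1$ is $Z_s^qY$ times a polynomial in $Y$. This proves (A.3).

Itô's formula gives $\partial_sv_q=q(q+a)v_q-qv_{q+1}$, and hence joint smoothness. As $v_q(s-\tau,Z_\tau)$ is a martingale, we also have $\partial_sv_q=Lv_q$. By Jensen's inequality, $h=v_q^{-1/q}$ satisfies $\partial_sh\ge1-(q+a)h$, which gives (A.2).

Time reversal in (2.2) yields
$$1/Z_s\overset{d}{=}z^{-1}e^{-\xi_s}+\int_0^se^{-\xi_\tau}d\tau. \tag{A.4}$$
If $a\le0$, the integral diverges almost surely. If $a>0$, Dufresne's identity [7] states that its limit is the reciprocal of a Gamma$(a,1)$ variable. The bound (A.2) gives uniform integrability, and (2.3) follows. ∎

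**Lemma A.2.** *Let $0\le q_0<\dots<q_n$ and $s\ge0$, with $v_0=1$. Every nontrivial linear combination of the $v_{q_i}(s,\cdot)$ has at most $n$ zeros in $(0,\infty)$, counted with multiplicity. Moreover, $\det[D^jv_{q_i}]_{i,j=0}^n>0$.*

*Proof.* At $s=0$ these are Descartes' rule of signs and the positivity of a Vandermonde determinant. Let $s>0$.

*Distinct zeros.* Run independent copies $Z^j$ from $z_0<\dots<z_n$. By independence,
$$\det[v_{q_i}(s,z_j)]=\mathbb E\det\big[(Z^j_s)^{q_i}\big].$$
If two copies meet by time $s$, interchange the futures of the first pair to meet. By the strong Markov property this preserves the law. It reverses the sign of the determinant, so these paths contribute zero.

The event that no copies meet has positive probability. On it the copies remain ordered, and the determinant is a positive generalized Vandermonde determinant. Hence a nontrivial combination $g$ has at most $n$ distinct zeros at every time.

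*Multiplicities.* Use the variable $y=\log z$. Suppose that $g(s,\cdot)$ has a zero of order $k$ at $y_0$; the order is finite by analyticity. Since $\partial_sg=Lg$, the derivative $\partial_s^i\partial_y^jg(s,y_0)$ vanishes when $2i+j<k$ and equals $\partial_y^kg(s,y_0)$ when $2i+j=k$. For bounded $\eta$, Taylor's formula gives
$$g(s-\varepsilon^2,y_0+\varepsilon\eta)=\varepsilon^k\,\partial_y^kg(s,y_0)\sum_{2i+j=k}\frac{(-1)^i\eta^j}{i!\,j!}+O(\varepsilon^{k+1}).$$
The sum is a rescaled Hermite polynomial, with $k$ simple real zeros. Thus $g(s-\varepsilon^2,\cdot)$ has at least $k$ distinct zeros near $y_0$. Applying this at every zero bounds the total multiplicity by $n$.

No nontrivial combination has a zero of order $n+1$ or more, so the Wronskian never vanishes. It is positive by continuity from $s=0$. ∎

*Proof of Theorem 3.4.* Iterating (A.1) gives
$$u_n:=\partial_s^nu=L^nu=\sum_{k=0}^nc_{nk}\,v_{p+k},\qquad c_{n0}=(pb)^n,\quad c_{nn}=(-1)^n(p)_n, \tag{A.5}$$
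where $(p)_n=p(p+1)\cdots(p+n-1)$. This system is triangular. Apply Lemma A.2 to the exponents $(p,\dots,p+n)$ and to $(0,p,\dots,p+n)$. For $K=u$ and for $K=Du$, respectively, we get
$$\det\big[(-\partial_s)^iD^jK\big]_{i,j=0}^n>0\qquad(n\ge0). \tag{A.6}$$

We use the following criterion [12, Ch. XI, §1]. Suppose that the Wronskians of $f_0,\dots,f_k$ are positive on an interval for all $k\le n$. Then $\det[f_i(y_j)]>0$ for $y_0<\dots<y_n$, and every nontrivial combination has at most $n$ zeros, counted with multiplicity.

First apply it to the functions $\tau\mapsto D^jK(-\tau,z)$. This gives $\det[D^jK(s_i,z)]_{i,j=0}^k>0$ whenever $s_0>\dots>s_k>0$. These determinants are the Wronskians, in $\log z$, of the functions $K(s_i,\cdot)$. A second application proves the theorem. ∎

*Proof of Corollary 3.5.* Let $f_0=1$ and $f_i=M(t_i,\cdot)$ for $1\le i\le n$. These functions are bounded, by (A.2). By the preceding proof, a nontrivial combination of $f_1',\dots,f_n'$ has at most $n-1$ zeros, counted with multiplicity. By Rolle's theorem, a nontrivial combination of $f_0,\dots,f_n$ has at most $n$.

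For sufficiency, take $n=2k$. Some nontrivial combination $f$ vanishes together with its derivative at all $k$ atoms. These zeros are exactly double and there are no others, so $f$ has one sign. If $\nu'$ has the same mean values, then $\int f\,d\nu'=0$. Hence $\nu'$ is carried by the atoms of $\nu$, and Theorem 3.4 shows that the weights agree.

For necessity, it is enough to take $n=2k-1$. Consider the map
$$(w_1,\dots,w_k,x_1,\dots,x_k)\mapsto\Big(\sum_jw_jf_i(x_j)\Big)_{i=0}^n .$$
Its Jacobian at $\nu$ is invertible, because a left null vector would give a combination with $2k>n$ zeros. By the inverse function theorem, a small new atom can be compensated by moving the old weights and atoms. This gives a different probability law with the same mean values. ∎

## Appendix B. Proof of the zero count

*Proof of Theorem 3.1.*

**Step 1: $L$ adds a sign change.** Fix $s\ge0$. Let $g$ be a finite combination of the $v_{p+k}(s,\cdot)$, $k\ge0$, with alternating nonzero values at $N+1$ points. Since $g(0+)=0$, the mean value theorem gives $N+1$ points at which $Dg$ alternates.

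By (A.2), (A.3) and $a+p=b>0$, the function $h=z^ae^{-z}Dg$ tends to zero at both $0$ and $\infty$. Hence $Dh=z^ae^{-z}Lg$ alternates at $N+2$ points.

By Lemma A.2 and (A.5), $u_n(s,\cdot)=L^nu(s,\cdot)$ therefore has exactly $n$ zeros, all simple. Call them
$$\zeta_{n,1}(s)<\dots<\zeta_{n,n}(s).$$
They are smooth in $s$ by the implicit function theorem. At $s=0$ they are the zeros of $Q_n$.

**Step 2: the zeros move to the left.** For $(c,c')\ne(0,0)$, the function
$$cu_n+c'u_{n+1}=L^n(cu+c'u_1)$$
has at least $n$ sign changes in $z$. It has at most $n+1$ zeros, counted with multiplicity. A multiple zero would raise this count to at least $n+2$, so all its zeros are simple. It follows that
$$\mathcal W_n=u_nDu_{n+1}-u_{n+1}Du_n$$
never vanishes. At $s=0$ and as $z\to\infty$, we have $\mathcal W_n\sim c_{nn}c_{n+1,n+1}z^{2p+2n+1}<0$. Thus $\mathcal W_n<0$ everywhere.

Consequently, the zeros of $u_n$ and $u_{n+1}$ interlace. Also, $u_{n+1}Du_n>0$ at each zero of $u_n$, so
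$$\frac{d}{ds}\log\zeta_{n,k}=-\frac{u_{n+1}}{Du_n}<0 .$$
Let $\ell_{n,k}=\lim_{s\to\infty}\zeta_{n,k}(s)$. Fix $z>0$ and put $N_n=\#\{k:\ell_{n,k}\ge z\}$. The curve $\zeta_{n,k}$ meets $z$ at a positive time exactly when $\ell_{n,k}<z<\zeta_{n,k}(0)$. So $u_n(\cdot,z)$ has
$$\#\{k:\zeta_{n,k}(0)>z\}-N_n \tag{B.1}$$
positive zeros. They are simple, because $u_{n+1}\ne0$ there.

**Step 3: $N_n=N_1$ for all $n\ge1$.** By (2.2), $v_q\sim z^qe^{q(q+a)s}$ as $z\to0$. Since $c_{n0}>0$, the function $u_n(s,\cdot)$ is positive near zero. For large $s$, the sign of $u_n(s,z)$ is therefore $(-1)^{n-N_n}$.

Each $u_n(\cdot,z)$ is bounded by (A.2) and eventually monotone by (B.1), so it converges. For $n\ge1$ the limit is zero, since $u_{n-1}(\cdot,z)$ is bounded. Hence $u_n$ and $u_{n+1}$ eventually have opposite signs, and $N_{n+1}-N_n$ is even. Interlacing gives $|N_{n+1}-N_n|\le1$, so $N_{n+1}=N_n$.

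It remains to prove that $\ell:=\ell_{1,1}$ equals $bx_*^m$. If $a\le0$, then $u>0$ tends to zero. Thus $u_1(s,z)$ is eventually negative for every $z$, and $\ell=0$. From now on let $a>0$.

**Step 4: the limiting profile.** Put $G=Du>0$. Then
$$\partial_sG=(L-z)G,\qquad u_1=(D+a-z)G .$$
By (A.6) with $n=1$, $D\log G$ decreases in $s$. By (A.3), all the ratios $D^jG/G$ are bounded. Hence $G(s,\cdot)/G(s,1)$ converges pointwise to a positive function $\psi$. By the Arzelà–Ascoli theorem, it converges locally uniformly with all derivatives. Moreover, $|D\psi|\le C\psi$ and
$$\partial_s\log G(s,z)\longrightarrow\frac{(L-z)\psi(z)}{\psi(z)}. \tag{B.2}$$

Let $\gamma=\min(1,a/2)$ and $\lambda=\gamma(a-\gamma)$. We have $G=p\,\mathbb E[Z_s^pY]$ and $Y=Z_se^{-\xi_s}/z$. The Cameron–Martin formula gives
$$G(s,z)=p\,z^{-\gamma}e^{-\lambda s}\;\widetilde{\mathbb E}\big[Z_s^{p+\gamma}Y^{1-\gamma}\big],$$
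where under $\widetilde{\mathbb E}$ the drift of $\xi$ is $a-2\gamma\ge0$. By (A.2), the last expectation is bounded in $s$.

For a lower bound, consider the event that the martingale part of $\xi$ stays in $[-\sqrt s,\sqrt s]$ up to time $s$. Its probability is positive and independent of $s$. On it,
$$1/Z_s\le(z^{-1}+s)e^{2\sqrt s}.$$
If $\gamma<1$, the drift is zero, and also $1/Y\le1+zse^{\sqrt s}$. Therefore $s^{-1}\log G(s,z)\to-\lambda$. By (B.2), $(L-z)\psi=-\lambda\psi$.

**Step 5: the threshold.** The function $w=z^\gamma\psi$ solves Kummer's equation
$$zw''+(1+a-2\gamma-z)w'-(1-\gamma)w=0 .$$
Both $w$ and $U(1-\gamma,1+a-2\gamma,\cdot)$ grow at most polynomially at infinity, as do their first derivatives. Their Wronskian is a multiple of $z^{2\gamma-a-1}e^z$, so it vanishes. Thus $w=C\,U(1-\gamma,1+a-2\gamma,\cdot)$.

We use the following facts from [1, Ch. 13]:
$$U(0,d,z)=1,\qquad U(c-1,1,z)=(c-1+z)U(c,1,z)-zU'(c,1,z),$$
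$$U(c,d,z)\sim z^{-c}\ \ (z\to\infty),\qquad U(c,1,z)\sim-\frac{\log z}{\Gamma(c)}\ \ (z\to0,\ -1<c<0).$$
They give $C>0$ and
$$\chi(z):=\lim_{s\to\infty}\frac{u_1(s,z)}{G(s,1)}=(D+a-z)\psi=\begin{cases}C(a-1-z)/z,&a\ge2,\\ -Cz^{-a/2}\,U(-a/2,1,z),&0<a<2.\end{cases}$$

In both cases $\chi$ is positive near $0$ and negative near $\infty$. Its zeros are simple; in the second case this holds because $U$ is a nonzero solution of a second-order linear equation. On the other hand, Step 2 shows that $\chi\ge0$ on $(0,\ell]$ and $\chi\le0$ on $(\ell,\infty)$. Hence $\ell$ is positive and is the only zero of $\chi$.

This proves that $z_a$ exists and is unique, and that $\ell=bx_*^m$. Now (B.1) is (3.2). ∎

*Proof of Corollary 3.2.* The zero $\zeta_{1,1}$ decreases strictly from $b$ to $bx_*^m$, and $u_1$ is positive to its left and negative to its right. This gives the three shapes. When $a>0$, taking $x=x_*$ and $x=1$ gives $x_*<M_\infty<1$.

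Next,
$$Q_2(z)/p=(p+1)z^2-\big[pb+(p+1)(b+1)\big]z+pb^2 .$$
Its smaller zero is $bx_-^m$, and $Q_2(b)<0$. For $x<1$, formula (3.2) therefore gives $\mathbf 1_{\{x<x_-\}}+\mathbf 1_{\{x>x_*\}}$ inflection points. If there is a peak, one of them follows it, since $\partial_tM\to0$. If $x<x_-$, the curve starts out convex, so one lies on the rising part. ∎

*Proof of Corollary 3.3.* Put $T=a^{-1}\log(1/z)$ and $s=T+\eta\sqrt{2T}/a$, with $\eta\in\mathbb R$ fixed. The logarithm of the first term in (A.4) is $-\sqrt{2T}\,(\eta+W_s/\sqrt T)$. As $z\to0$, $W_s/\sqrt T$ is asymptotically standard normal. It is also asymptotically independent of the integral in (A.4), because that integral converges almost surely. By (A.2),
$$u(s,z)\to b^pM_\infty\,\Phi(\eta),$$
where $\Phi$ is the standard normal distribution function.

As a function of $\eta$, the left side is increasing, convex before a point $\eta_z$, and concave after it. If $\eta_z\ge\delta>0$ along a sequence, then $\Phi$ would be convex on $[0,\delta]$, which is false. The case $\eta_z\le-\delta$ is excluded in the same way. Thus $\eta_z\to0$, and monotonicity gives the claim. ∎

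## Appendix C. Proof of the characterization

Let $\mathcal C$ be the class of smooth functions $H:\mathbb R\to\mathbb R$ such that $H(\cdot+T)\to0$ in distributions as $T\to-\infty$, and
$$\det\big[(-1)^iH^{(2i)}(y_j)\big]_{i,j=0}^n\ge0\qquad(n\ge0,\ \ y_0<\dots<y_n). \tag{C.1}$$

**Lemma C.1.** *Every nonzero $H\in\mathcal C$ has the form $Ce^{\beta y}$.*

*Proof.* The cases $n=0$ and $n=1$ say that $H\ge0$ and
$$H(y)H''(v)\ge H(v)H''(y)\qquad(v<y). \tag{C.2}$$

*$H$ is nondecreasing.* Suppose that $H''(v)<0$. Then $H(v)>0$, and (C.2) gives $H''\le-\varepsilon H$ on $[v,\infty)$ for some $\varepsilon>0$. A nonnegative concave function on this half-line is nondecreasing. Hence $H''\le-\varepsilon H(v)$ there, which contradicts $H\ge0$. So $H$ is convex. The condition at $-\infty$ now gives $H(-\infty)=0$ and $H'\ge0$.

*$H$ is log-concave.* Multiply (C.2) by $2H'(v)$ and integrate over $v<y$. This gives $(H')^2\ge HH''$ wherever $H>0$. Hence $H'/H$ decreases to some $\beta\ge0$ at $+\infty$, and $H(y+T)/H(T)\to e^{\beta y}$ locally uniformly as $T\to\infty$.

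*The function $H_1=H''-\beta^2H$ belongs to $\mathcal C$.* Let $\omega\ge0$ be a nonzero test function. In (C.1), put $y_n=y+T$, integrate against $\omega(y)/H(T)$, and let $T\to\infty$. After integration by parts, the last column tends to a positive multiple of $((-\beta^2)^i)_{i=0}^n$.

For $i=n,\dots,1$, add $\beta^2$ times row $i-1$ to row $i$. Then expand along the last column. The two resulting factors $(-1)^n$ cancel, and we obtain (C.1) for $H_1$, with $n-1$ in place of $n$. The condition at $-\infty$ is preserved by differentiation.

*Conclusion.* We claim that $H^{(k)}\ge0$ for all $k$ and all $H\in\mathcal C$. This holds for $k=0,1$, and the identity
$$H^{(k+2)}=H_1^{(k)}+\beta^2H^{(k)}$$
gives the induction step. By Bernstein's theorem, $H(y)=\int_{[0,\infty)}e^{\kappa y}\mu(d\kappa)$ for a positive measure $\mu$. So a nonzero $H$ is positive and log-convex. It is also log-concave, and hence $\log H$ is affine. ∎

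*Proof of Theorem 3.6.* Theorem 3.4 shows that 2 implies 1. Assume 1.

**Step 1: the sign of the determinants.** The equation for $\log X$ has additive noise. Its drift is locally Lipschitz, bounded above, and bounded on every left half-line. The solution is therefore global and pathwise continuous in $(\sigma,t,x)$, including at $\sigma=0$. Since
$$X(t)\le x\exp\big(t\sup r+\sigma B(t)\big),$$
the mean is jointly continuous as well. By connectedness, $\det[M_\sigma(t_i,x_j)]$ has a single sign on the set where $\sigma>0$, $t_0>\dots>t_n>0$ and $0<x_0<\dots<x_n$.

Let $\varphi$ solve $\varphi'=\varphi\,r(\varphi)$ on $\mathbb R$, increasing from $0$ to $1$. Since $\log\varphi(t)\sim\alpha t$ at $-\infty$, the function $\varphi_1(t)=e^{-\alpha t/2}\varphi(t)$ vanishes at $\pm\infty$. Take $t_i=(n+1-i)h$ and $x_j=\varphi(-t_j)$. As $h\to\infty$,
$$\det[M_0(t_i,x_j)]=\det[\varphi(t_i-t_j)]=\det[\varphi_1(t_i-t_j)]\to\varphi(0)^{n+1}>0 .$$
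By continuity at $\sigma=0$, the single sign is positive.

**Step 2: short times and large noise.** Put $F(x)=xr(x)$, $\iota(x)=x$ and $\mathcal L=\frac{\sigma^2}2x^2\partial_x^2+F\partial_x$. For fixed $\sigma$ and $x$,
$$M_\sigma(t,x)=\sum_{i=0}^n\frac{t^i}{i!}\mathcal L^i\iota(x)+O(t^{n+1}).$$
To see this, iterate Dynkin's formula for a smooth compactly supported function equal to $\iota$ near $x$. The cutoff error is smaller than every power of $t$, by the Cauchy–Schwarz inequality and the Gaussian bound on the exit probability.

Fix any $x_0<\dots<x_n$ and take $t_i=(n+1-i)h$. Form successive differences of the rows and let $h\to0$. This gives
$$\det\big[(-\mathcal L)^i\iota(x_j)\big]_{i,j=0}^n\ge0 .$$
For $i\ge1$, divide row $i$ by $(\sigma^2/2)^{i-1}$ and let $\sigma\to\infty$. After adding $\alpha$ times row $0$ to row $1$, the rows are
$$x,\qquad(-x^2\partial_x^2)^{i}(\alpha x-F),\quad 0\le i<n .$$

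**Step 3: reduction to Lemma C.1.** Put $x=e^y$ and
$$H(y)=e^{y/2}\big(\alpha-r(e^y)\big).$$
Conjugation by $e^{y/2}$ turns $x^2\partial_x^2$ into $\partial_y^2-\frac14$. Divide column $j$ by $e^{y_j/2}$ and perform triangular row operations. We obtain a nonnegative determinant with rows
$$e^{y/2},\qquad(-1)^iH^{(2i)},\quad0\le i<n .$$

Since $r(0+)=\alpha$, we have $e^{-T/2}H(\cdot+T)\to0$ locally uniformly as $T\to-\infty$. Put $y_0=y+T$ and integrate against $e^{-T/2}\omega(y)$, with $\omega$ as above. The first column tends to a positive multiple of $(1,0,\dots,0)$. This gives (C.1) in every order, so $H\in\mathcal C$.

As $H(0)=\alpha\ne0$, Lemma C.1 gives $\alpha-r(x)=\alpha x^{\beta-1/2}$. Finally, $r(0+)=\alpha$ forces $m=\beta-\frac12>0$. ∎
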